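\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\res}[1]{\langle #1\rangle}

\title{Global Asymptotic Stability of Linear MPC with Polyhedral Constraints
Is Undecidable for Two States and One Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that global asymptotic stability of linear model predictive control
with rational mixed state-input inequalities is undecidable for a plant with
two states and one input. The plant is a double delay, the horizon is one, the
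weights are identity matrices, and the constraint matrix is fixed. Only the
right-hand side of the constraints varies, and it is affine in one integer.
Every instance is globally feasible and locally deadbeat. With one state the
problem is decidable, so these dimensions are optimal. The result lowers the
three states and six inputs of a theorem of L\"ofberg and answers his question
about plants with few states and a scalar input.
\end{abstract}

\section{Introduction}

A model predictive controller chooses each input by solving a constrained
optimal control problem over a finite horizon \cite{RMD}. The feedback obtained
in this way need not be stabilizing. One can design for stability with terminal
costs and terminal sets \cite{Mayne}, or try to verify it afterwards, starting
from the optimality conditions \cite{Primbs,KordaJones,Simon} or from the
explicit piecewise-affine (PWA) control law \cite{Bemporad}. L\"ofberg recently
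proved that no verification algorithm settles every instance \cite{Lofberg}.
His plants have several inputs and at least three states. This leaves room for
an exact stability test for the smallest plants, whose closed loop can be drawn
in the phase plane. Does such a test exist?

To state the question, let the plant be
\[
  x_{k+1}=Fx_k+Gu_k,\qquad x_k\in\R^{n_x},\quad u_k\in\R^{n_u}.
\]
At time $k$ the controller solves
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min\quad&\sum_{i=0}^{N-1}
 \bigl(\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\bigr)+\|x_{N|k}\|_P^2,\\
\text{s.t.}\quad&x_{i+1|k}=Fx_{i|k}+Gu_{i|k},\quad 0\le i<N,\\
&(x_{i|k},u_{i|k})\in\mathcal Z,\quad 0\le i<N,\\
&x_{0|k}=x_k,\quad x_{N|k}\in\mathcal X_f,
\end{align}
\end{subequations}
and applies the first optimal input. Here $\|x\|_Q^2=x^{\mathsf T}Qx$, the
weights satisfy $Q,P\succeq0$ and $R\succ0$, the polyhedra $\mathcal Z$ and
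$\mathcal X_f$ contain the origin, and all data are rational. Let
$\mathcal X_N$ be the set of feasible states. As in \cite{Lofberg}, the
\emph{stability problem} asks whether $\mathcal X_N$ is invariant under the
closed loop, with the origin Lyapunov stable and attracting every trajectory in
$\mathcal X_N$. When $\mathcal X_N=\R^{n_x}$ this is global asymptotic
stability (GAS).

Our main result is that the stability problem is undecidable for $n_x=2$ and
$n_u=1$, with $N=1$, identity weights, and mixed state-input inequalities. The
plant, the number of inequalities, and their normals can all be fixed in
advance. For $n_x=1$ the problem is decidable, so the question is settled for
every pair of dimensions. If the terminal weight may be chosen to suit the
plant, undecidability holds for every rational controllable plant with two
states and one input, including the double integrator.

\section{Known results and the source problem}

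Blondel, Bournez, Koiran, Papadimitriou, and Tsitsiklis showed that GAS is
undecidable for discontinuous PWA maps of the plane and decidable for
continuous PWA maps of the line \cite{BBKPT}. Blondel, Bournez, Koiran, and
Tsitsiklis obtained undecidability for continuous PWA maps of $\R^3$ and for
saturated linear systems \cite{BBKT}. Korda carried the latter result over to
ReLU feedback \cite{Korda22}. For polynomial vector fields, undecidability of
stability was proved recently in \cite{Korda26,SLL}.

The closest earlier work is \cite{Lofberg}. There, saturated systems are
realized by horizon-one MPC with box constraints, in dimensions that grow with
the instance. Continuous PWA maps of $\R^3$ are realized with $n_x=3$, $n_u=6$,
and an instance-dependent number of mixed inequalities. That paper closes by
asking whether a few states and a scalar input suffice. From its second
construction, which builds on \cite{Hempel}, we borrow the idea of letting the
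cost push an input onto the boundary of a polyhedral epigraph.

In \cite{Lofberg}, two such inputs are subtracted to produce each coordinate of
the map. We have only one input, and our closed loop will be a scalar
recurrence $s_{k+2}=g(s_k,s_{k+1})$ with $g$ convex. The results above provide
no undecidable class of continuous planar maps, let alone maps of this form. We
therefore start from Hilbert's tenth problem. Throughout, $\N=\{0,1,\ldots\}$.

\begin{theorem}[Diophantine source \cite{Matiyasevich}]
\label{thm:dprm}
For every recursively enumerable set $S\subseteq\N$ there is a finite system
$\mathcal E$ of equations of the forms $a_i+a_j=a_l$ and $a_ia_j=a_l$, in
unknowns $a_1,\ldots,a_m$, such that $\lambda\in S$ if and only if $\mathcal E$
has a solution in $\N^m$ with $a_1=1$ and $a_2=\lambda$.
\end{theorem}

This is the Davis--Putnam--Robinson--Matiyasevich theorem, with negative terms
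moved across the equality sign and an unknown introduced for every subterm. On
the decidable side we need the following result.

\begin{theorem}[Scalar continuous PWA maps \cite{BBKPT}]
\label{thm:scalar}
Given a rational continuous PWA map $f:\R\to\R$, it is decidable whether the
origin of $x_{k+1}=f(x_k)$ is GAS.
\end{theorem}

Several of our auxiliary devices have precedents. Storing integers in the
digits of one number is standard in Diophantine coding \cite{Jones}. Ratios of
powers of two multiplicatively independent bases drive the undecidability
proofs in \cite{HS,KLNOW}, and integer linear constraints with two
multiplicative parameters are studied in \cite{BGNW}. Control states are placed
in disjoint intervals as in \cite{KCG}, and the final limit argument is
LaSalle's \cite{LaSalle}. The contribution is a convex second-order recurrence
that executes a Diophantine test and has a Lyapunov quantity that drops
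whenever the execution is not exact.

\section{Two states and one input suffice}
\label{sec:main}

Consider the double delay
\begin{equation}
\label{eq:plant}
 x_{k+1}=\begin{bmatrix}0&1\\0&0\end{bmatrix}x_k
        +\begin{bmatrix}0\\1\end{bmatrix}u_k
\end{equation}
and, for $\lambda\in\N$, the controller
\begin{subequations}
\label{eq:controller}
\begin{align}
 \min_{u_k,x_{k+1}}\quad&\|x_k\|^2+u_k^2+\|x_{k+1}\|^2,\\
 \text{s.t.}\quad&\eqref{eq:plant},\\
 &Hx_k-\mathbf 1u_k\le d+\lambda d'.\label{eq:constraints}
\end{align}
\end{subequations}

\begin{theorem}[Undecidability with two states and one input]
\label{thm:main}
For every recursively enumerable set $S\subseteq\N$ there are an integer $n_c$,
a matrix $H\in\Q^{n_c\times2}$, and vectors $d,d'\in\Q^{n_c}$ such that the
following hold for every $\lambda\in\N$.
\begin{enumerate}
\item[(a)] All entries of $d+\lambda d'$ are positive, and
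\eqref{eq:controller} has a unique optimizer at every state. The origin of the
closed loop is Lyapunov stable, all trajectories are bounded, and those that
start near the origin reach it in two steps.
\item[(b)] The closed loop is GAS if and only if $\lambda\notin S$.
\end{enumerate}
In particular, for one fixed matrix $H$, no algorithm decides GAS from the
right-hand side of \eqref{eq:constraints}.
\end{theorem}

\begin{proof}
Section~\ref{sec:recurrence} constructs a function $g_0$ on $\R^2$ that is the
maximum of finitely many pieces $h_j^{\mathsf T}x-d_j-\lambda d_j'$. The
rational coefficients $h_j,d_j,d'_j$ depend only on $S$, and each piece is
negative at $x=0$. Let these pieces define $H$, $d$, and $d'$. At $x_k=(a,b)$,
problem \eqref{eq:controller} minimizes $a^2+2b^2+2u_k^2$ over
$u_k\ge g_0(a,b)$. Its unique optimizer is $\max\{0,g_0(a,b)\}$, which vanishes
near the origin. The closed loop is therefore the map $T$ in \eqref{eq:T} with
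$L=0$, and Proposition~\ref{prop:stability} gives the remaining parts of (a)
and (b). For the last claim, take a nonrecursive $S$.
\end{proof}

It remains to build $g_0$. We first design a program with one real register and
a real parameter $Y$, called the \emph{level}. It can run forever only if the
digits of $Y$ encode a solution of $\mathcal E$. We then write the program as a
unimodal map and realize one iteration of that map by four closed-loop steps.
These four steps preserve the level when they follow the program and lower it
otherwise. Consequently, we never need to know what an incorrect simulation
computes.

The set $S$ and the system $\mathcal E$ are fixed from now on. A
\emph{constant} may depend on them, but not on $\lambda$.

\subsection{Products from two multipliers}

The first step replaces the products in $\mathcal E$ by multiplications with a
power of two and a power of three.

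\begin{lemma}[Two multipliers]
\label{lem:multipliers}
There are a constant $D\in\N$ and a finite system $\Sigma$ in unknowns
$v_1,\ldots,v_n$, with equations of the forms
\begin{gather*}
 v_i=1,\qquad v_i=\lambda,\qquad v_i=v_j+v_l,\\
 v_i=Bv_j,\qquad v_i=Cv_j\ \text{ with } i<j,
\end{gather*}
that has the following properties.
\begin{enumerate}
\item[(a)] If $\Sigma$ has a solution in $\N^n$ for some positive integers $B$
and $C$, then $\lambda\in S$.
\item[(b)] If $\lambda\in S$, there are arbitrarily large $B\in2^\N$ and
$C\in3^\N$ with $B<C<1.01B$ for which $\Sigma$ has a solution in
$\{0,\ldots,B^D\}^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take unknowns $a_i,h_i,c_{ij}\in\N$ for $1\le i,j\le m$, and a real number
$\delta$. Impose $a_1=1$, $a_2=\lambda$, $c_{1j}=a_j$, and the equations of
$\mathcal E$ with $c_{ij}$ in place of $a_ia_j$. For all $i,j$, impose also
\begin{gather}
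 0<\delta\le\tfrac1{10},\qquad \delta a_i\le1,\qquad \delta^2c_{ij}\le1,
 \label{eq:small}\\
 \Bigl|\frac{a_i}{\delta}-h_i-\sum_{j=1}^m c_{ij}\delta^{3j}\Bigr|
 \le\delta^{3m+2}.\label{eq:expansion}
\end{gather}

These conditions force $c_{ij}=a_ia_j$. To see this, fix $i$ and put
$t_0=a_ih_1-h_i$ and $t_j=a_ia_j-c_{ij}$. Subtracting $a_i$ times row $1$ of
\eqref{eq:expansion} from row $i$ gives
\[
 \Bigl|\sum_{j=0}^m t_j\delta^{3j}\Bigr|
 \le(1+a_i)\delta^{3m+2}\le2\delta^{3m+1}.
\]
The $t_j$ are integers, and $|t_j|\le\delta^{-2}$ for $j\ge1$ by
\eqref{eq:small}. If $t_j$ were the first nonzero one, division by
$\delta^{3j}$ would give $1\le\delta/(1-\delta^3)+2\delta<1$. Hence the
conditions imply $\lambda\in S$.

Conversely, let $a$ solve $\mathcal E$ with $a_1=1$ and $a_2=\lambda$. By
continuity, there are arbitrarily small $\delta>0$ for which
$h=1/\delta-\sum_ja_j\delta^{3j}$ belongs to $\N$. With $h_i=a_ih$ and
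$c_{ij}=a_ia_j$, the left side of \eqref{eq:expansion} vanishes, and
\eqref{eq:small} holds strictly if $\delta$ is small enough. The same integers
then satisfy all conditions for every $\delta$ in some nonempty open interval
$I\subset(0,1/100)$.

Now substitute $\delta=(C-B)/B$ and write $\delta>0$ as $C-B\ge1$. After
clearing denominators, all inequalities are affine in the unknowns, with
coefficients in $\Z[B,C]$. Add slack unknowns, move negative terms to the other
side, and give a name to every partial sum and every product with $B$ or $C$.
This produces equations of the listed forms, since zero is defined by $v=v+v$
and equality is addition of zero. To obtain $i<j$ in $v_i=Cv_j$, replace $v_i$
in that equation by a new copy numbered before all the old unknowns. The
resulting system $\Sigma$ satisfies (a).

Every added unknown is a fixed polynomial in $B$, $C$, and the original
unknowns. Let $D$ exceed all their degrees in $(B,C)$. Since $\log3/\log2$ is
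irrational, there are arbitrarily large $B\in2^\N$ and $C\in3^\N$ with
$(C-B)/B\in I$. The original unknowns stay fixed along these pairs, so all
unknowns are eventually at most $B^D$. This proves (b).
\end{proof}

\subsection{Tests on the digits of one real number}

Let $\res t$ denote the representative of $t$ modulo $1$ in $[-1/2,1/2)$. For a
positive integer $B$,
\begin{equation}
\label{eq:shift}
 |B\res t|<\tfrac12\quad\Longrightarrow\quad\res{Bt}=B\res t.
\end{equation}
A \emph{Horner polynomial} is an element of $\Z[B,C]$ obtained from $0$ by
finitely many operations $\Pi\mapsto B\Pi+c$ or $\Pi\mapsto C\Pi+c$, with
integers $|c|\le3$. A \emph{test} is a triple $(\Pi,e,J)$, where $\Pi$ is a
Horner polynomial, $e$ is one of the symbols $0,1,\lambda$, and $J$ is either
$J_+=[0,1/8]$ or $J_\pm=[-1/8,1/8]$. We say that $(Y,B,C)$ \emph{passes} the
test with tolerance $\tau$ if
\[
 \res{\Pi Y}\in J\qquad\text{and}\qquad|B\res{\Pi Y}-e|\le\tau.
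\]

\begin{lemma}[Digit tests]
\label{lem:tests}
There are a finite list of tests and a constant $n'\in\N$ with the following
properties.
\begin{enumerate}
\item[(a)] Let $Y\in\R$, and let $B\ge64$ and $1\le C\le2B$ be integers. If
$(Y,B,C)$ passes all tests with tolerance $3/8$, then $\lambda\in S$.
\item[(b)] If $\lambda\in S$, there are triples $(Y,B,C)$ with $Y$ arbitrarily
large that pass all tests with tolerance $1/8$ and satisfy
\begin{gather*}
 B\in2^\N,\qquad C\in3^\N,\qquad B<C<1.01B,\\
 0\le Y-B\le\tfrac1{80},\qquad B^{n'}Y\in\Z.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=B^{D+3}$ and $n'=n(D+3)$. For $1\le i\le n+1$, include the tests
\begin{equation}
\label{eq:tests1}
 (K^{i-1},0,J_+),\qquad(BK^{i-1},0,J_+).
\end{equation}
Write each equation of $\Sigma$ as $\sum_t\mu_tv_{i_t}=e$, with at most three
terms and $\mu_t\in\{1,-1,-B,-C\}$, and set $\Pi=\sum_t\mu_tK^{i_t-1}$. The
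monomials of $\Pi$ are totally ordered by divisibility, thanks to the condition
$i<j$ in Lemma~\ref{lem:multipliers}. Hence every $B^j\Pi$ is a Horner
polynomial. Include the tests
\begin{equation}
\label{eq:tests2}
\begin{gathered}
 (B^j\Pi,0,J_\pm)\quad\text{for }0\le j\le D+1,\\
 (B^{D+2}\Pi,e,J_\pm).
\end{gathered}
\end{equation}

For $Y\in\R$ and integers $B\ge64$, $1\le C\le2B$, define
$r_i=\res{K^{i-1}Y}$ and the integers $v_i=Kr_i-r_{i+1}$. For each equation put
$\rho=\sum_t\mu_tr_{i_t}$ and $\rho'=\sum_t\mu_tr_{i_t+1}$. If
$0\le r_i\le B^{-2}$ for all $i\le n+1$, then $|\rho|,|\rho'|\le6/B<1/8$, and
therefore
\begin{equation}
\label{eq:rho}
 \res{\Pi Y}=\rho,\qquad K\rho=\sum_t\mu_tv_{i_t}+\rho'.
\end{equation}

In case (a), the tests \eqref{eq:tests1} and the implication \eqref{eq:shift}
give $0\le r_i\le B^{-2}$. Thus $v_i>-1$, so $v_i\in\N$. Repeated use of
\eqref{eq:shift} in \eqref{eq:tests2} gives $|K\rho-e|\le3/8$. By
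\eqref{eq:rho}, the integer $\sum_t\mu_tv_{i_t}-e$ has absolute value at most
$1/2$ and hence is zero. So $v$ solves $\Sigma$, and $\lambda\in S$.

For (b), take $B$, $C$, and $v$ from Lemma~\ref{lem:multipliers}(b) with
$B\ge64(1+\lambda)$, and set
\[
 Y=B+\sum_{i=1}^nv_iK^{-i}.
\]
Then $0\le r_i\le2B^{-3}$, $Y-B=r_1$, and $Kr_i-r_{i+1}$ is the given $v_i$.
The tests \eqref{eq:tests1} are passed. By \eqref{eq:rho},
$|K\rho-e|=|\rho'|<1/8$, and so $|B^j\rho|\le(e+1)/B\le1/8$ for $j\le D+2$.
Hence the tests \eqref{eq:tests2} are passed as well.
\end{proof}

\subsection{A program with one register}

We now perform the tests with affine operations on a register $z\in\R$. The
level $Y\ge100(1+\lambda)$ does not change during an execution.

The program consists of \emph{stages}. A stage has a sign $\chi=\pm1$, a base
$p\in\{2,3\}$, an integer coefficient $|c|\le3$, a closed exit interval
$E\subseteq[-2Y,2Y]$, and a window $J$. The window is a closed rational
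interval of length less than $1$ that contains $0$. A stage of sign $+1$ has
the four rules
\begin{subequations}
\label{eq:rules}
\begin{align}
 z&\mapsto z-1 &&\text{if }\min J+1\le z\le16Y,\label{eq:count}\\
 z&\mapsto z-10&&\text{if }z\in J,\label{eq:cross}\\
 z&\mapsto pz  &&\text{if }-6Y\le z\le-9,\label{eq:expand}\\
 z&\mapsto z+cY&&\text{if }z+10Y\in E.\label{eq:exit}
\end{align}
\end{subequations}
For sign $-1$, the corresponding rules are $z\mapsto z+1$ on
$[-16Y,\max J-1]$, $z\mapsto z+10$ on $J$, $z\mapsto pz$ on $[9,6Y]$, and
$z\mapsto z+cY$ when $z-10Y\in E$. The four domains are disjoint. The last rule
passes control to the next stage, and the others remain in the current stage.
The program halts when no rule applies.

For each test $(\Pi,e,J)$ of Lemma~\ref{lem:tests}, form a block of consecutive
stages:
\begin{enumerate}
\item a \emph{reset stage} with $p=2$, $c=0$, window $\{0\}$, and
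$E=[-1/8,1/8]$;
\item one \emph{free stage} for each operation used to build $\Pi$, with the
coefficient $c$ of that operation, and with $p=2$ or $p=3$ according as it
multiplies by $B$ or $C$;
\item a \emph{test stage} with $p=2$, $c=0$, window $J$, and
$E=[e-1/4,e+1/4]$;
\item free stages with $c=0$, one of base $3$ and either $n'$ or $n'+1$ of base
$2$, so that the block has even length.
\end{enumerate}
Free stages have $E=[-2Y,2Y]$. Join all blocks into a cycle, let $\nu$ be its
number of stages, and let the signs alternate along it. The program is the
disjoint union of $\nu+1$ copies of this cycle. In copy $t=1,\ldots,\nu+1$,
every free stage has the window
\[
 J_t=\Bigl[\frac{t+1}{\nu+3}-1,\ \frac{t}{\nu+3}\Bigr].
\]
An execution may start in any stage with any real $z$.

\begin{lemma}[Infinite executions]
\label{lem:program}
If the program has an infinite execution at some level $Y\ge100(1+\lambda)$,
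then $\lambda\in S$. If $\lambda\in S$, it has infinite executions at
arbitrarily large levels.
\end{lemma}

\begin{proof}
During one visit to a stage, the rules can occur only in the order listed in
\eqref{eq:rules}, each finitely often. An infinite execution therefore goes
around its cycle infinitely many times. Since the signs alternate, every stage
after the first is entered with $5Y\le\chi z\le15Y$.

Consider a stage that is entered in this range and completed. Its first rule
brings the register to a number $f\in J$ congruent to the entry value modulo
$1$. The last rule is applied at $M(f-10\chi)$, where $M$ is a power of $p$ and
\begin{equation}
\label{eq:exit-condition}
 Mf+10\chi(Y-M)\in E.
\end{equation}
Thus the stage acts on residues modulo $1$ by
\begin{equation}
\label{eq:residue}
 f\mapsto Mf+cY.
\end{equation}
We have $8Y\le M|f-10\chi|\le12Y$ and $|f|<1$, so $M\in[8Y/11,4Y/3]$. This
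interval contains at most one power of each base. Hence all stages of base $2$
use the same $M=B$, all stages of base $3$ use the same $M=C$, and we have
$B\ge64$ and $C\le2B$.

At a reset stage $f=0$, so \eqref{eq:exit-condition} gives $10|Y-B|\le1/8$. By
\eqref{eq:residue}, the following test stage has $f=\res{\Pi Y}\in J$. There
\eqref{eq:exit-condition} gives $|Bf-e|\le1/4+1/8$. All tests are passed with
tolerance $3/8$, so $\lambda\in S$.

Conversely, let $\lambda\in S$ and take $(Y,B,C)$ from
Lemma~\ref{lem:tests}(b). Starting with residue $0$ at a reset stage, apply
\eqref{eq:residue} along the cycle with $M=B$ or $M=C$. Since $B^{n'}Y\in\Z$,
the residue returns to $0$ at the end of each block. This assigns a residue to
each of the $\nu$ stages, independently of $t$. Modulo $1$, the $\nu+1$ windows
$J_t$ omit pairwise disjoint arcs. Some $J_t$ therefore contains a
representative of every assigned residue.

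Start that copy at a reset stage with $z=10\chi B$. We check by induction that
every stage is completed and passes on the assigned residue. The residue at
entry has a representative $f$ in the window, which the first rule reaches.
Since $B,C\in[0.95Y,1.05Y]$, the second and third rules lead to $M(f-10\chi)$,
because all the earlier values $p^j(f-10\chi)$ have absolute value between $9$
and $6Y$. Moreover $8Y\le M|f-10\chi|\le12Y$, which is
\eqref{eq:exit-condition} for a free stage. For reset and test stages,
\eqref{eq:exit-condition} follows from $10|Y-B|\le1/8$ and the tolerance $1/8$.
The execution is infinite.
\end{proof}

\subsection{A unimodal map and its convex factors}

In the rest of this section, \emph{affine} means affine jointly in the
displayed variables and $\lambda$, with constant rational coefficients. In
particular, slopes do not depend on $\lambda$. A \emph{max-affine} function is
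a maximum of finitely many such functions, called its pieces.

We combine all the rules into one continuous map $\varphi$. A loss function
$\ell$ marks the points where $\varphi$ merely interpolates.

\begin{proposition}[Unimodal form]
\label{prop:unimodal}
There are affine functions $\xi_j(Y)$ for $1\le j<n_p$, affine functions
$\varphi_j(Y,w)$ and $\ell_j(Y,w)$ for $1\le j\le n_p$, and constants
$c_0\ge100$ and $\Omega$, such that the following hold for
$Y\ge Y_0\coloneqq c_0(1+\lambda)$.
\begin{enumerate}
\item[(a)] The points $\xi_j(Y)$ increase strictly with $j$ and cut $\R$ into
closed cells $I_1,\ldots,I_{n_p}$. The functions $\varphi_j$ and $\ell_j$ on
$I_j$ join to continuous functions $\varphi(Y,\cdot)$ and $\ell(Y,\cdot)\ge0$.
\item[(b)] The slopes $\sigma_j=\partial\varphi_j/\partial w$ equal
$-5,-4,-3,-2,-1$ for $j=1,\ldots,5$ and are positive for $j>5$.
\item[(c)] If $\ell(Y,w)=0$, then $Y\le w\le\Omega Y$ and $\varphi(Y,w)\ge Y$.
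\item[(d)] Call an infinite orbit of $\varphi(Y,\cdot)$ \emph{lossless} if
$\ell(Y,\cdot)$ vanishes on it. A lossless orbit exists only if $\lambda\in S$.
If $\lambda\in S$, lossless orbits exist at arbitrarily large levels.
\end{enumerate}
\end{proposition}

\begin{proof}
Number the stages of the program $q=1,\ldots,n_s$ and put $\Gamma=40n_s$. Encode
stage $q$ with register $z$ by
\[
 w=z+(\Gamma+40q)Y.
\]
All arguments and values of the rules satisfy $|z|\le18Y$. In this range the
code is injective and lies in $(\Gamma Y,3\Gamma Y)$.

Split the rules of each stage into two \emph{branches}, one containing the
first three rules and the other the last. Each branch is strictly increasing on
its domain. The convex hulls of the encoded domains of different branches are
at least $2Y$ apart. Number the branches $j=1,\ldots,2n_s$ from right to left.
If branch $j$ sends the code $w$ to the code $w'$, define
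\[
 \varphi(Y,w)=4^{-j}w'.
\]
These values lie in $4^{-j}(\Gamma Y,3\Gamma Y)$, so they increase from left to
right across the branches too.

Put $\theta=4^{-2n_s}\Gamma$. On $(-\infty,\Gamma Y]$, let $\varphi$ be the
continuous function with $\varphi(Y,0)=\theta Y$, breakpoints
$-\Gamma Y,-\theta Y,0,\theta Y$, and successive slopes $-5,\ldots,-1$. Then
\begin{equation}
\label{eq:return}
 \varphi(Y,w)=
 \begin{cases}
  -4w,&w\in[-\Gamma Y,-\theta Y],\\
  -w,&w\in[\theta Y,\Gamma Y].
 \end{cases}
\end{equation}
Let $\mathcal D$ be the union of the two intervals in \eqref{eq:return} and all
encoded rule domains. Let $\ell(Y,w)$ be the distance from $w$ to $\mathcal D$.

To the right of $\mathcal D$, continue $\varphi$ with slope $1$. It remains to
fill the bounded gaps of $\mathcal D$ to the right of $\Gamma Y$. Each gap has
an affine width $t_1$, and $\varphi$ must rise across it by an affine amount
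$t_2$. Between two rules of one branch, $t_1$ and $t_2$ are positive constants,
and we interpolate linearly. In every other gap, both have a positive
coefficient of $Y$. Let $\sigma$ be the coefficient in $t_2$ divided by that in
$t_1$. Use slope $\sigma/2$ on an initial segment of length
\[
 (4\sigma t_1-2t_2)/(3\sigma)
\]
and slope $2\sigma$ on the rest. The total rise is $t_2$. The displayed length
is affine, and its coefficient of $Y$ is two thirds of that of $t_1$.

Take as the $\xi_j$ these division points, the endpoints of the components of
$\mathcal D$, and the midpoints of all its bounded gaps. Two consecutive points
differ either by a positive constant or by an affine function with a positive
coefficient of $Y$. Hence (a) and (b) hold if $c_0$ is large enough.

While an orbit remains in the two intervals of \eqref{eq:return}, its absolute
value is multiplied by $4$ every two steps. A lossless orbit must therefore
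reach an encoded rule domain. From a point in the domain of branch $j$, the
orbit continues as
\[
 4^{-j}w',\ -4^{-j}w',\ 4^{-j+1}w',\ \ldots,\ -4^{-1}w',\ w'.
\]
All these points except the last lie in the intervals of \eqref{eq:return}. The
last lies in $\mathcal D$ exactly when the program has a next move. Thus a
lossless orbit exists at level $Y$ if and only if an infinite execution does,
and (d) follows from Lemma~\ref{lem:program}.

Finally, $\mathcal D\subset[-\Gamma Y,3\Gamma Y]$ and $\varphi\ge-\Gamma Y$.
Translating the coordinate $w$ by $2\Gamma Y$ preserves (a), (b), and (d), and
gives (c) with $\Omega=5\Gamma$.
\end{proof}

The map $\varphi$ need not be convex, but it is a composition of two convex
maps. A single input can apply these at different times.

\begin{lemma}[Convex factorization]
\label{lem:factor}
There are max-affine functions $U(Y,w)$, $U^+(Y,w)$, and $\Psi(Y,v)$, and a
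constant $\gamma>0$, such that for all $Y\ge Y_0$ and $w\in\R$,
\begin{align*}
 \varphi(Y,w)&=\Psi\bigl(Y,U(Y,w)\bigr),\\
 U^+(Y,w)&=U(Y,w)+\gamma\ell(Y,w).
\end{align*}
All pieces of $U$ and $U^+$ have negative slope in $w$.
\end{lemma}

\begin{proof}
Put $\omega_j=-\sigma_j$ for $j\le5$. For $j>5$, choose successively a rational
$\omega_j\in(0,\omega_{j-1})$ so small that
$\sigma_j/\omega_j\ge\sigma_{j-1}/\omega_{j-1}$. This is possible because
$\sigma_j>0$. Define
\[
 U_1=-\omega_1w,\quad
 U_{j+1}=U_j+(\omega_j-\omega_{j+1})(w-\xi_j(Y)),
\]
and $U=\max_jU_j$. The slopes $-\omega_j$ are negative and strictly increasing.
For $Y\ge Y_0$, it follows that $U=U_j$ on $I_j$ and that $U(Y,\cdot)$ is a
decreasing bijection of $\R$.

Let $\Psi_j$ be the affine function with $\Psi_j(Y,U_j(Y,w))=\varphi_j(Y,w)$.
As a function of $v=U(Y,w)$, the map $\varphi$ is continuous. Its pieces from
left to right are $\Psi_{n_p},\ldots,\Psi_1$, and their slopes
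$-\sigma_j/\omega_j$ are nondecreasing in this order. It is therefore convex
and equals $\Psi=\max_j\Psi_j$.

Choose a rational $\gamma>0$ so small that the slopes in $w$ of
$U_j+\gamma\ell_j$ are still negative and increasing. For $Y\ge Y_0$, the
function $U+\gamma\ell$ is then convex in $w$ and equals
$U^+=\max_j(U_j+\gamma\ell_j)$.
\end{proof}

\subsection{The convex recurrence}
\label{sec:recurrence}

The max-affine functions of Lemma~\ref{lem:factor} are defined for all $Y$.
Fix a rational $\mu\in(0,\omega_{n_p})$. With $\Delta=c_1(1+\lambda)$, where the
constant $c_1\ge c_0$ is chosen below, set
\[
 U^\sharp=\max\{U,\ U^+,\ U+\mu(\Delta-Y)\}.
\]
The last term creates a loss at all levels below $\Delta$. Everywhere
$U^\sharp\ge U$, and
\begin{equation}
\label{eq:lossless}
 U^\sharp(Y,w)=U(Y,w)\iff Y\ge\Delta,\ \ell(Y,w)=0.
\end{equation}
For $\kappa,\varepsilon>0$ define
\begin{align*}
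 W(a,b)&=3a+\kappa U(a,\Delta+b/\varepsilon),\\
 W^\sharp(a,b)&=3a+\kappa U^\sharp(a,\Delta+b/\varepsilon),\\
 \Phi(a,b)&=\varepsilon\bigl[\Psi\bigl(b,(2a-b+2)/\kappa\bigr)-\Delta\bigr].
\end{align*}
We choose the three rational constants in the following order.
\begin{enumerate}
\item Take $\kappa$ so small that all pieces of $\kappa U^\sharp$ have slope in
$Y$ between $-1/10$ and $1/10$, and that $\kappa|U(Y,w)|\le Y/10$ whenever
$Y\ge1+\lambda$ and $0\le w\le\Omega Y$. Neither requirement involves $c_1$.
\item Take $c_1$ so large that $\kappa U^\sharp(0,\Delta)\le-400$ and
$\Psi(0,2/\kappa)<\Delta$ for all $\lambda\in\N$. This is possible because
$\Psi(0,2/\kappa)=O(1+\lambda)$, while each piece of $U^\sharp$ at $(0,\Delta)$
is a fixed negative multiple of $\Delta$ plus a term $O(1+\lambda)$ independent
of $c_1$.
\item Take $\varepsilon\le1/\Omega$ so small that all pieces of $W^\sharp$ have
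slope at most $-400$ in $b$, and that the gradient of every piece of $\Phi$ has
one-norm at most $1/100$.
\end{enumerate}
Now $W^\sharp(a,b)=\max_j(\alpha_ja-\beta_jb-\eta_j)$ with
\[
 2.9\le\alpha_j\le3.1,\qquad\beta_j\ge400,\qquad\eta_j\ge400.
\]
In particular $W^\sharp$ is strictly increasing in its first argument, and the
unique solution $Y$ of $W^\sharp(Y,a)=b$ is
\[
 \Lambda(a,b)=\min_j\frac{b+\beta_ja+\eta_j}{\alpha_j}.
\]
The function $\Lambda$ will recover the level after it has left the delay line.
It is concave, so $-\Lambda$ may appear in a convex feedback. Define
\begin{align*}
 g_1(a,b)&=b/2-\Lambda(a,b)-1,\\
 g_2(a,b)&=b/8-a-1,\\
 g_3(a,b)&=a/2-b-1,\\
 g_0&=\max\{W,g_1,g_2,g_3,\Phi\}.
\end{align*}
The function $g_0$ is max-affine and each of its pieces is negative at the
origin, as required in the proof of Theorem~\ref{thm:main}.

For use in Section~\ref{sec:sharp} we allow one more term. Let $L$ be any linear
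function with
\begin{equation}
\label{eq:L}
\begin{aligned}
 L(a,b)&\le\max\{a,b\}/100&&\text{for }a,b\ge0,\\
 L(a,b)&\le0&&\text{for }0\le a\le b,
\end{aligned}
\end{equation}
and put
\begin{equation}
\label{eq:T}
 g=\max\{0,L,g_0\},\qquad T(a,b)=\bigl(b,g(a,b)\bigr).
\end{equation}
Orbits of $T$ are the solutions of $s_{k+2}=g(s_k,s_{k+1})$. For $a,b\ge0$, our
choice of constants gives
\begin{subequations}
\label{eq:bounds}
\begin{align}
 W(a,b)&\le3.1a,\\
 W(a,b)&<0\quad\text{if }a<100(b+1),\label{eq:Wneg}\\
 g_1(a,b)&<b/5-100a,\\
 \Phi(a,b)&\le\max\{a,b\}/100.
\end{align}
\end{subequations}
Thus every term of $g$ other than $W$ is at most $\max\{a,b\}/2$ on $\R_+^2$.
With the closed set $\mathcal A=\{y\in\R_+^2:g(y)=W(y)\}$, we obtain
\begin{equation}
\label{eq:halving}
 g(y)\le\tfrac12\|y\|_\infty\qquad\text{for }y\in\R_+^2\setminus\mathcal A.
\end{equation}

\begin{lemma}[Four-step return]
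\label{lem:four}
Let $s_{k+2}=g(s_k,s_{k+1})$.
\begin{enumerate}
\item[(a)] If $(s_0,s_1)\in\mathcal A$, then
\[
 s_1\le s_0,\quad s_3\le s_2\le3.1s_0,\quad 2s_5\le s_4\le s_0.
\]
If moreover $s_4=s_0$, then $s_0\ge\Delta$ and
$\ell(s_0,\Delta+s_1/\varepsilon)=0$.
\item[(b)] If $Y\ge\Delta$ and $\ell(Y,w)=0$, then
$(Y,\varepsilon(w-\Delta))$ belongs to $\mathcal A$, and $T^4$ maps it to
$(Y,\varepsilon(\varphi(Y,w)-\Delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(s_0,s_1)\in\mathcal A$. We identify the largest term of $g$ at each step,
using \eqref{eq:L} and \eqref{eq:bounds}.

Since $s_2=W(s_0,s_1)\ge0$, \eqref{eq:Wneg} gives $s_0\ge100(s_1+1)$. Together
with $s_2\ge g_3(s_0,s_1)$, this yields
\[
 49(s_1+1)\le s_2\le3.1s_0.
\]

At $(s_1,s_2)$, the terms $W$ and $g_3$ are negative, $L$ and $\Phi$ are at most
$s_2/100$, and $g_2\ge s_2/8-s_2/49>s_2/10$. Hence
\begin{equation}
\label{eq:s3}
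 s_3=\max\{g_1,g_2\}(s_1,s_2)\in[s_2/10,\ s_2/5].
\end{equation}

At $(s_2,s_3)$, the terms $W$, $g_1$, and $g_2$ are negative, $L$ and $\Phi$ are
at most $s_2/100$, and $g_3\ge0.3s_2-1>s_2/5$. Hence
\begin{equation}
\label{eq:s4}
 s_4=s_2/2-s_3-1,\qquad s_3<s_4\le4s_3.
\end{equation}

At $(s_3,s_4)$, none of $W,g_1,g_2,g_3,L$ is positive. Hence
\begin{equation}
\label{eq:s5}
 s_5=\max\{0,\Phi(s_3,s_4)\}\le s_4/100.
\end{equation}

Substituting \eqref{eq:s3} into \eqref{eq:s4} gives
\begin{equation}
\label{eq:level}
 s_4=\min\{\Lambda(s_1,s_2),\ 3s_2/8+s_1\}.
\end{equation}
Since $W^\sharp(s_0,s_1)\ge W(s_0,s_1)=s_2$, we have $\Lambda(s_1,s_2)\le s_0$,
with equality exactly when $W^\sharp(s_0,s_1)=W(s_0,s_1)$. In view of
\eqref{eq:lossless}, this proves (a).

For (b), put $s_0=Y$ and $s_1=\varepsilon(w-\Delta)$. By
Proposition~\ref{prop:unimodal}(c), $0\le s_1\le Y$ and
\[
 W(s_0,s_1)=3Y+\kappa U(Y,w)\ge2.9Y.
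\]
So $(s_0,s_1)\in\mathcal A$ by \eqref{eq:halving}. By \eqref{eq:lossless},
$\Lambda(s_1,s_2)=Y$. Also $3s_2/8>Y$, so \eqref{eq:level} gives $s_4=Y$. Then
\eqref{eq:s4} yields
\[
 2s_3-s_4+2=s_2-3Y=\kappa U(Y,w).
\]
Therefore $\Phi(s_3,s_4)=\varepsilon(\varphi(Y,w)-\Delta)$. This is nonnegative
by Proposition~\ref{prop:unimodal}(c), and so it equals $s_5$ by \eqref{eq:s5}.
\end{proof}

\begin{proposition}[Stability of the recurrence]
\label{prop:stability}
Let $L$ satisfy \eqref{eq:L}. The origin is Lyapunov stable for $T$, and all
orbits in $\R^2$ are bounded. The origin is GAS if and only if
$\lambda\notin S$.
\end{proposition}

\begin{proof}
The map $T$ is continuous, fixes the origin, and sends $\R^2$ into the invariant
quadrant $\R_+^2$ in two steps. It suffices to consider orbits in this quadrant.
Let $\widehat T=T^4$ on $\mathcal A$ and $\widehat T=T$ elsewhere. By
\eqref{eq:halving} and Lemma~\ref{lem:four}(a), $\widehat T$ does not increase
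$\|\cdot\|_\infty$, and the skipped iterates exceed the current norm by a factor
of at most $3.1$. Hence $\|T^ky\|_\infty\le3.1\|y\|_\infty$ for all
$y\in\R_+^2$ and $k\in\N$. This gives Lyapunov stability and boundedness.

If $\lambda\in S$, there is a lossless orbit at some level $Y\ge\Delta$. By
Lemma~\ref{lem:four}(b), it gives a solution with $s_{4k}=Y$ for all $k$. The
origin is then not GAS.

Conversely, suppose that some orbit does not tend to the origin. The norms along
the corresponding $\widehat T$-orbit $y_0,y_1,\ldots$ are nonincreasing, with a
limit $Y>0$. After discarding finitely many terms, all of them lie in $[Y,2Y)$.
For $i\ge1$, the second coordinate of $y_i$ is at most
$\|y_{i-1}\|_\infty/2<Y$, again by \eqref{eq:halving} and
Lemma~\ref{lem:four}(a). If such a $y_i$ were outside $\mathcal A$, both
coordinates of $y_{i+1}$ would be below $Y$, which is impossible. So
$y_i\in\mathcal A$ and $y_{i+1}=T^4y_i$ for all $i\ge1$.

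Let $y^*$ be an accumulation point of this sequence. Since $T$ is continuous and
$\mathcal A$ is closed, every $T^{4k}y^*$ lies in $\mathcal A$ and has norm $Y$.
On $\mathcal A$ the norm is the first coordinate, so we may write
$T^{4k}y^*=(Y,\varepsilon(w_k-\Delta))$. The equality case of
Lemma~\ref{lem:four}(a) gives $Y\ge\Delta\ge Y_0$ and $\ell(Y,w_k)=0$ for all
$k$. Part (b) then gives $w_{k+1}=\varphi(Y,w_k)$. This is a lossless orbit, and
$\lambda\in S$ by Proposition~\ref{prop:unimodal}(d).
\end{proof}

\section{Sharpness and other formulations}
\label{sec:sharp}

Theorem~\ref{thm:main} is optimal in both dimensions.

\begin{theorem}[Classification by dimension]
\label{thm:classification}
Fix $n_x,n_u\ge1$. The stability problem for rational instances of
\eqref{eq:mpc} is decidable if $n_x=1$, with the horizon as part of the
instance. It is undecidable if $n_x\ge2$, even for $N=1$, identity weights, and
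globally feasible instances.
\end{theorem}

\begin{proof}
For $n_x\ge2$, pad the matrices in \eqref{eq:plant} with zero rows and columns,
and leave the new variables unconstrained. The optimal values of the new inputs
are zero, and the new states vanish after one step. Theorem~\ref{thm:main}
applies.

Let $n_x=1$. Then $\mathcal X_N$ is a computable closed rational interval
containing $0$. The Karush--Kuhn--Tucker conditions characterize the unique
optimizer of \eqref{eq:mpc}, and for each choice of active constraints they
define a rational polyhedron. Projecting these polyhedra gives the graph of the
closed-loop map $f:\mathcal X_N\to\R$. Thus $f$ is rational affine on each of
finitely many computable closed intervals covering $\mathcal X_N$. In particular
it is continuous, and $f(\mathcal X_N)\subseteq\mathcal X_N$ can be checked. If
this inclusion fails, the answer is negative.

Otherwise, let $\pi$ be the nearest-point projection of $\R$ onto
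$\mathcal X_N$. We have $(f\circ\pi)^k=f^k\circ\pi$ for $k\ge1$ and
$|\pi(x)|\le|x|$. The answer is therefore positive exactly when $f\circ\pi$ is
GAS on $\R$, which is decidable by Theorem~\ref{thm:scalar}.
\end{proof}

The double delay can be replaced by any controllable plant of the same size, at
the price of a different terminal weight and one constraint that is active at
the origin.

\begin{corollary}[Every controllable second-order plant]
\label{cor:plants}
Let $(F,G)$ be a rational controllable pair with $n_x=2$ and $n_u=1$, and let
$S\subseteq\N$ be recursively enumerable. There are rational $P\succ0$, $H$,
$d$, and $d'$ such that, for every $\lambda\in\N$, the controller with $N=1$,
$Q=I$, $R=1$, and constraints \eqref{eq:constraints} is globally feasible, and
its closed loop is GAS if and only if $\lambda\notin S$.
\end{corollary}

\begin{proof}
In rational companion coordinates the plant is $(a,b)\mapsto(b,v)$ with
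$v=f_1a+f_2b+u$. Let $P$ represent the form $a^2+\zeta(b+a/200)^2$, where
$\zeta>0$ is rational. Up to terms independent of $v$, the cost is
\[
 (v-f_1a-f_2b)^2+\zeta(v+b/200)^2.
\]
Its unconstrained minimizer is
\[
 L(a,b)=\frac{f_1a+f_2b-\zeta b/200}{1+\zeta}.
\]
For large $\zeta$ we have $|L(a,b)+b/200|\le\max\{a,b\}/200$ on $\R_+^2$, which
implies \eqref{eq:L}. Impose $v\ge0$ and $v\ge g_0(a,b)$. These constraints have
the form \eqref{eq:constraints} with a nonnegative right-hand side. The
optimizer is $v=\max\{0,L,g_0\}$, and Proposition~\ref{prop:stability} applies.
\end{proof}

The predicted-state and softened formulations also have scalar-input versions
when general polyhedra are allowed.

\begin{corollary}[Terminal or soft constraints]
\label{cor:variants}
GAS is undecidable for globally feasible horizon-one MPC with identity weights,
one input, a fixed plant, and a fixed constraint matrix in each of the following
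cases:
\begin{enumerate}
\item[(a)] $n_x=3$, and the only constraint is a polyhedral terminal set;
\item[(b)] $n_x=2$, and all state-input inequalities are softened by one
quadratically penalized nonnegative slack.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use the triple delay $(a',a,b)\mapsto(a,b,u)$ and let $\mathcal X_f$ be
the epigraph of $g_0$. The optimizer is again $u=\max\{0,g_0(a,b)\}$. The
additional state is a delayed copy of $a$ and does not affect GAS.

For (b), add $2s^2$ to the cost in \eqref{eq:controller} and replace
\eqref{eq:constraints} by
\[
 2Hx_k-\mathbf 1u_k\le2(d+\lambda d')+\mathbf 1s,\qquad s\ge0.
\]
This minimizes $u_k^2+s^2$ subject to $u_k+s\ge2g_0(x_k)$ and $s\ge0$. The
solution is $u_k=s=\max\{0,g_0(x_k)\}$, so the closed loop is unchanged.
\end{proof}

Since stability corresponds to the complement of $S$, the stable instances
cannot even be enumerated.

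\begin{corollary}[Incomplete certificates]
\label{cor:certificates}
Take a nonrecursive $S$ in Theorem~\ref{thm:main}. The set of $\lambda$ for
which the closed loop $T$ is GAS is not recursively enumerable. For some such
$\lambda$, there is no continuous, positive definite, radially unbounded
semialgebraic function $V$ with $V(Tx)<V(x)$ for all $x\ne0$.
\end{corollary}

\begin{proof}
The set in question is $\N\setminus S$, which gives the first claim. Fix
$\lambda$ and a format for a semialgebraic subset of $\R^3$, that is, a Boolean
combination of polynomial inequalities of given degrees with unspecified real
coefficients. The assertion that some choice of coefficients defines the graph
of such a $V$ is a first-order sentence over the reals, and so is decidable
\cite{Tarski}. Such a $V$ implies GAS. If every GAS instance had one, a search
through all formats would enumerate $\N\setminus S$.
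\end{proof}

\section{Summary and conclusions}

For linear MPC with general rational polyhedral constraints, the stability
problem is decidable with one state and undecidable with two or more, for any
positive number of inputs. The hard instances can share a double-delay plant,
horizon one, identity weights, and one constraint matrix. They are feasible
everywhere, have bounded trajectories, and are linear near the origin. Only
global attraction is in doubt, and it depends undecidably on the constraint
bounds. Some of the stable instances have no global semialgebraic Lyapunov
function, so searches over piecewise-quadratic or polynomial candidates are
incomplete already in the phase plane.

The construction has two limitations. Its constraint polyhedron has a fixed
number of facets, which we have not computed, and it is not a box. Thus the
box-constrained results of \cite{Lofberg} are not subsumed. The reduction also
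uses arbitrarily large states. We do not settle the case of two states with box
constraints or with a bounded feasible set.

\end{document}
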